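# A Radon-Domain View of Half-Space Discrepancy: The Sharp Order in Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

A point set represents a convex body well if its one-dimensional projections are close to those of the body. We determine how close they can be, on average over directions, when the body is a polytope in $\mathbb R^d$, $d\ge2$. For every $N$-point set in the polytope, the mean discrepancy of the projections is at least $c(\log N)^d/N$, and this order is attained. The same holds when the discrepancy of each projection is measured in $L^p$, for any $p>1$. At the endpoint $p=1$ we obtain the lower bound $(\log N)^{d-1-o(1)}/N$ for $d\ge3$, one logarithm short of the upper bound. Polylogarithmic upper bounds go back to Beck and Chen, and no corresponding lower bound had been published. A preliminary estimate uses the Radon-domain description of infinite-width networks due to Ongie, Willett, Soudry and Srebro.

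## 1 Introduction

How well a finite set can imitate a continuous distribution depends both on the test sets and on how their errors are combined. For half-spaces, in a problem that goes back to Roth, the worst-case error and the root-mean-square error have the same optimal order, $N^{-1/2-1/(2d)}$ [1, 2, 9].

Averaging over directions in $L^1$ changes the answer completely. A lattice is badly distributed in a few directions and very well distributed in the others. Beck and Chen [3] used this to reach a mean error $O((\log N)^2/N)$ in planar convex bodies. Chen and Travaglini [6] stated the bound $O((\log N)^d/N)$ for the cube in $\mathbb R^d$, and noted that no corresponding lower bound was known. The question is whether these logarithms are necessary for every point set.

One of our preliminary estimates (Lemma 1) uses the work of Ongie, Willett, Soudry and Srebro [12] on two-layer networks. They show that Radon inversion recovers the weights of a superposition of ridge functions, so that the cost of the superposition is an $L^1$-norm on the space of hyperplanes. Two of their conclusions have parallels here. A bump has a finite cost, which scales in a simple way with its radius. A generic compactly supported piecewise linear function has infinite cost, roughly because ridge functions cannot be made to stop at a polyhedral boundary.

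Mean discrepancy is also an $L^1$-norm in the Radon domain, and both effects appear in it. The points act as bumps at each of about $\log N$ scales. At each scale, the boundary of the polytope costs a further factor $(\log N)^{d-1}$. We prove the following.

- In every polytope, the optimal mean discrepancy of the projections has order exactly $(\log N)^d/N$, when each projection is measured in the supremum norm or in $L^p$ with $p>1$. (Theorem 1)
- For $p=1$ and $d\ge3$, it is at least $(\log N)^{d-1-o(1)}/N$. (Theorem 2)
- The lower bound $(\log N)^d/N$ also holds for the mean $q$-Wasserstein distance between projections, $q>1$. (Section 5.1)

### 1.1 Related work

The closest earlier results are those of [3, 6]. Our upper bound follows the classical argument for randomly rotated polyhedra [4, 13]. Section 5.2 explains why we prove it rather than quote it.

Ridge decompositions of bumps are also used to compare sliced and ordinary Wasserstein distances [5, 15]; see [11] as well. Those results concern powers of $N$. Applied to point sets, they give the bound $c/N$.

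The extra cost of a sharp boundary is familiar from Hardy's inequality and Littlewood's conjecture on exponential sums [8, 10]. We access it through the classical maximal theorem for Hardy spaces [16]. Our estimate for slabs containing too many points combines the high–low method of [7] with a two-ends argument in the spirit of [14].

## 2 Half-Space Discrepancy

Fix a convex polytope $K\subset\mathbb R^d$ with nonempty interior, $d\ge2$, and let $\mu$ be its uniform probability measure. Let $P$ consist of $N$ points of $K$, with repetitions allowed. Put
$$\nu=\frac1N\sum_{x\in P}\delta_x,\qquad \sigma=\nu-\mu,\qquad D(w,b)=\sigma\{x:w\cdot x\le b\}.$$

**Definition 1.** For $1\le p\le\infty$, the *mean discrepancy* of $P$ is
$$\mathcal D_p=\mathcal D_p(P)=\int_{\mathbb S^{d-1}}\|D(w,\cdot)\|_{L^p(\mathbb R)}\,dw.$$

For $p=\infty$ the integrand is the Kolmogorov distance between the projections of $\nu$ and $\mu$. For $p=1$ it is their 1-Wasserstein distance.

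Constants in $\lesssim$ and $O(\cdot)$ may depend on $K$, on $p$ and on fixed auxiliary functions, but never on $P$ or $N$. Since $D(w,\cdot)$ has bounded support, $\mathcal D_p\lesssim\mathcal D_q$ for $p\le q$.

The link with networks is duality. For the infinite-width threshold network
$$h_\alpha(x)=\iint\alpha(w,b)\,\mathbf 1[w\cdot x\le b]\,db\,dw,$$
we have
$$\Big|\int h_\alpha\,d\sigma\Big|=\Big|\iint\alpha D\Big|\le\sup_w\|\alpha(w,\cdot)\|_{p'}\;\mathcal D_p.\tag{1}$$

## 3 The Radon Transform and Bump Functions

We write $\hat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$. For $g\in C_c^\infty(\mathbb R^d)$, Fourier inversion in polar coordinates gives
$$g(x)=\int_{\mathbb S^{d-1}}k(w,w\cdot x)\,dw,\qquad \hat k(w,s)=\tfrac12|s|^{d-1}\hat g(sw).$$
This is the Radon inversion formula: $k$ is a constant multiple of $(-\partial_b^2)^{(d-1)/2}\mathcal Rg$, where $\mathcal R$ is the Radon transform. Hence $g=h_\alpha$ with $\alpha=-\partial_bk$, which is the threshold form of the representation in [12].

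The function $s|s|^{d-1}\hat g(sw)$ is integrable, and both it and its derivative are square integrable. So $\alpha(w,\cdot)$ is bounded in $L^1\cap L^\infty$, uniformly in $w$. Rescaling and applying (1) proves the following.

**Lemma 1.** *Uniformly in $x_0\in\mathbb R^d$, $\tau>0$, and $g$ in a bounded subset of $C_c^\infty(\mathbb R^d)$,*
$$\Big|\int g\Big(\frac{x-x_0}\tau\Big)d\sigma(x)\Big|\lesssim\tau^{-1/p}\mathcal D_p.$$
*In particular, $(\nu+\mu)(B(x_0,\tau))\lesssim\tau^d+\tau^{-1/p}\mathcal D_p$.*

We also need a quadratic companion, proved in Appendix A.

**Lemma 2.** *For all $\tau>0$,*
$$\tau^d\int_{|\xi|\le1/\tau}|\hat\sigma|^2\lesssim\mathcal D_1,\qquad(\nu+\mu)^{\otimes2}\{|x-x'|\le\tau\}\lesssim\tau^d+\mathcal D_1.$$

Letting $\tau\to0$ gives $\mathcal D_1\gtrsim1/N$. We may therefore assume from now on that $N$ is large.

## 4 The Order of the Mean Discrepancy

**Theorem 1.** *Let $d\ge2$ and $1<p\le\infty$. There are constants $c,C>0$, depending only on $K$ and $p$, such that for all $N\ge2$,*
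$$c\,\frac{(\log N)^d}N\le\inf_P\mathcal D_p(P)\le C\,\frac{(\log N)^d}N.$$

**Theorem 2.** *Let $d\ge3$. Every set of $N\ge3$ points in $K$ satisfies*
$$\mathcal D_1(P)\gtrsim\frac{(\log N)^{d-1}}{N(\log\log N)^{d-2}}.$$

The proofs are in Appendices D–F. Here we describe their two main ingredients.

Put $m=d-1$. An affine change of variables alters $\mathcal D_p$ by a bounded factor. In Appendix A we choose coordinates $x=(u,v)\in\mathbb R^m\times\mathbb R$, an interval $J$ and $c_0>0$ such that
$$\{v\in J,\ 0\le u_j\le c_0u_{j+1}\ (1\le j\le m)\}\subset K\subset\{u_1,\dots,u_m\ge0\},\tag{2}$$
with the convention $u_{m+1}=1$. For a slope $a\in\mathbb R^m$, let
$$\pi_a(x)=v-a\cdot u,\qquad D_a(b)=\sigma\{\pi_a\le b\}.$$
Changing variables from $w$ to $a$ gives
$$\int_{\mathbb R^m}\|D_a\|_p\,(1+|a|)^{-d-1}da\lesssim\mathcal D_p.\tag{3}$$

**Example 1.** Let $K=[0,1]^d$ and $P=\{1/M,\dots,1\}^d$. At the frequency $M(-a,1)$ the transform $\hat\mu$ vanishes, so
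$$2\pi M\|D_a\|_1\ge|\hat\sigma(-Ma,M)|=M^{-m}\prod_{j=1}^m\Big|\sum_{k=1}^Me^{2\pi ika_j}\Big|.$$
Each of the $m$ Dirichlet kernels has $L^1$-norm of order $\log M$. Thus a single scale already gives $\mathcal D_1\gtrsim(\log N)^{d-1}/N$. A general set has no distinguished frequency, so we must find a substitute for this computation and then add up the scales.

### 4.1 Pieces of the discrepancy

For the lower bounds it suffices to treat $1\le p\le2$ with $1+1/p<d$. We use three small constants:

- $\delta\le1/2$ is fixed in Appendix C;
- $\gamma\le1/4$ satisfies $(1+1/p)(1/d+2\gamma)\le1-2\gamma$;
- $\eta=\gamma\delta/C_*$, where $C_*$ is sufficiently large in terms of $d$.

We may assume that
$$\mathcal D_p\le N^{-1+\eta},\tag{4}$$
since otherwise there is nothing to prove.

Call a number *dyadic* if it is an integer power of 2. Let $t_1$ be the largest dyadic number below $N^{-1/d}$.

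- A *scale* is a dyadic $t\in[N^{-2\gamma}t_1,N^{-\gamma}t_1]$.
- A *column* is a vector $\lambda$ of $m$ dyadic numbers with $N^{-\eta}\le\lambda_j\le c_0\lambda_{j+1}/2$, where $\lambda_{m+1}=1$.
- A *piece* is a pair $(\lambda,t)$.

There are $\asymp\log N$ scales and $\asymp(\log N)^m$ columns. To a piece we attach the dyadic numbers
$$V=\prod_j\lambda_j,\qquad A=Vt,\qquad y_j=t/\lambda_j.$$
Here $A$ is, up to a constant, the expected mass of a slab of thickness $t$ across the column.

Fix $\chi\in C_c^\infty(\mathbb R^m)$ with $0\le\chi\le1$ and $\chi=1$ on $[1,2]^m$, and put $\chi_\lambda(x)=\chi(u/\lambda)$. Products and quotients of vectors are taken coordinatewise. Fix a real even function $\phi$ such that $\hat\phi$ is smooth, supported in $\{1/2\le|s|\le2\}$, and satisfies $\sum_{k\in\mathbb Z}\hat\phi(2^ks)^2=1$ for $s\neq0$. For a measure $\kappa$, let
$$T_t\kappa(a,b)=\int\phi\Big(\frac{b-\pi_a(x)}t\Big)d\kappa(x).$$
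The part of the discrepancy that belongs to the piece is $f=T_t(\chi_\lambda\sigma)$.

Our first ingredient says that one integrable function dominates all the pieces. This is where we use that $\sigma$ vanishes outside $\{u\ge0\}$.

**Proposition 1.** *Let $a\in[-1,1]^m$ and $|a_j-a_j'|\le y_j$ for all $j$.*

*(a) There is one function $G\ge0$ on $\mathbb R^m$, with $\int G\lesssim\mathcal D_p$, such that $\|f(a',\cdot)\|_p\lesssim G(a)$ for all pieces and all such $a,a'$.*

*(b) For each scale $t$ there is one function $G_t\ge0$ on $\mathbb R^d$, with $\int G_t\lesssim\mathcal D_1$, such that $|f(a',b')|\lesssim G_t(a,b)$ for all pieces of scale $t$, all such $a,a'$, and $|b-b'|\le t$.*

The second ingredient says that many pieces carry substantial energy, and that little of it comes from overfull slabs. To state it, fix $\zeta\ge0$ in $C_c^\infty(\mathbb R^m)$ whose integer translates sum to 1. For dyadic $r>1$ and $Q\in\mathbb Z^m$, put
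$$\zeta_Q=\zeta(ru/\lambda-Q),\qquad f_Q=T_t(\zeta_Q\chi_\lambda\sigma).$$
Only $O(r^m)$ of the $f_Q$ are nonzero, and they sum to $f$. For $r=1$ we use the single function $\zeta_Q=1$.

**Proposition 2.** *There is a constant $\rho_0$ with the following property. For each column, at least half of the scales admit a number $E\gtrsim V/N$ such that*
$$\int_{[-1,1]^m\times\mathbb R}|f|^2\gtrsim tE,\tag{5}$$
*and, for all dyadic $1\le r\le N^\eta$ and all $\rho_0\le\rho\le N^\eta$,*
$$\sum_Q\int_{[-2,2]^m\times\mathbb R}|f_Q|^2\,\mathbf 1\big[|f_Q|>\rho Ar^{-m}\big]\lesssim\rho^{-1/2}tE.\tag{6}$$

We call these pieces *good*. The propositions are proved in Appendices B and C. The case $r=1$ shows that each good piece forces a contribution $\gtrsim1/N$ to $\int G$. The case of large $r$ is used to show that these contributions add up.

## 5 Consequences and Discussion

### 5.1 Sliced Wasserstein distances

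Let $\mu_w,\nu_w$ be the projections in the direction $w$.

**Corollary 1.** *For $1<q<\infty$,*
$$\int_{\mathbb S^{d-1}}W_q(\mu_w,\nu_w)\,dw\ge c(K,q)\,\frac{(\log N)^d}N.$$

*Proof.* The distribution function $F$ of $\mu_w$ is $L$-Lipschitz, with $L$ depending only on $K$. Hence $|z-F(b)|\le L|b-F^{-1}(z)|$. Raise this to the power $q-1$ and integrate over the points $(b,z)$ between the graphs of the two distribution functions. The result is $\|D(w,\cdot)\|_q^q\le L^{q-1}W_q(\mu_w,\nu_w)^q$. Now apply Theorem 1. ∎

### 5.2 Axis-parallel grids

The point set associated with the estimate of [6] is the grid of midpoints of congruent subcubes of the cube; see [11, Section 4]. For $d\ge3$ this grid cannot satisfy that estimate.

Indeed, if the subcubes have side $h$, then $\int(w\cdot x)^2d\sigma=-h^2/12$ for every unit vector $w$. Integration by parts gives $\mathcal D_1\gtrsim h^2\asymp N^{-2/d}$.

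The existence statement of [6] is nevertheless correct. It follows from the upper bound in Theorem 1, which uses a rotated lattice.

### 5.3 The endpoint

We do not determine the order for $p=1$, which is the average considered in [3]. For $d\ge3$ our bounds differ by a factor $\log N\,(\log\log N)^{d-2}$. The case $d=2$, $p=1$ is not treated here. The loss of a logarithm occurs because Proposition 1(b) provides a separate majorant for each scale.

## Appendices

### A Preliminary Estimates

**Proof of Lemma 2.** Fix $w$, put $\sigma_w=\nu_w-\mu_w$, and let $L=L(K)$ bound the density of $\mu_w$. Partition $\mathbb R$ into intervals $I=(b,b+h]$, where $h=\tau/4$.

Suppose $\nu_w(I)>4Lh$. The points within distance $\nu_w(I)/(8L)$ of $I$ have $\mu_w$-mass at most $\nu_w(I)/2$. So any transport from $\nu_w$ to $\mu_w$ moves at least half the mass of $I$ by that distance or more. These intervals therefore contribute at most $16L\,W_1(\nu_w,\mu_w)=16L\|D(w,\cdot)\|_1$ to $\sum_I\sigma_w(I)^2$.

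For the other intervals, $\sigma_w(I)^2\le4Lh(|D(w,b)|+|D(w,b+h)|)$. Averaging over translates of the partition gives
$$h^{-1}\int\sigma_w((b,b+h])^2\,db\le24L\|D(w,\cdot)\|_1.$$
By Plancherel's theorem, the left side is $\gtrsim\tau\int_{|s|\le1/\tau}|\hat\sigma(sw)|^2ds$. Integrating in $w$ proves the first claim.

For the second claim, majorize the indicator of the unit ball by a Schwartz function $k$ with compactly supported Fourier transform. Integrate $k((x-x')/\tau)$ against $(\sigma+2\mu)^{\otimes2}$. The term $\sigma^{\otimes2}$ gives $O(\mathcal D_1)$ by the first claim, and the other terms give $O(\tau^d)$. ∎

**Coordinates.** Choose faces $K=F_d\supset\dots\supset F_1$ with $\dim F_k=k$. Let $u_j$ be an affine function that is nonnegative on $K$ and whose zero set in $K$ is $F_{d-j}$. Let $v$ be affine and nonconstant on $F_1$.

Let $o$ be the midpoint of $F_1$ and $e$ its direction, and pick $p_j\in F_{d-j+1}\setminus F_{d-j}$. The point $o+s_0e+\sum_js_j(p_j-o)$ lies in $K$ whenever all the coefficients are small and $s_1,\dots,s_m\ge0$. Its coordinates are $u_i=\sum_{j\le i}s_ju_i(p_j)$.

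This system is triangular with positive diagonal. So $(u,v)$ is an affine coordinate system, and
$$s_i=u_i/u_i(p_i)+O\Big(\sum_{j<i}|u_j|\Big).$$
This gives (2) for small $c_0<1$ and a short interval $J$ around $v(o)$.

**Consequences of (4).** Let $t_2$ be the largest dyadic number below $N^{-1/(d+2)}$. Lemma 1 and the choice of $\gamma$ give, for every $x$,
$$(\nu+\mu)(B(x,\tau))\lesssim N^{-\gamma}\tau\quad(N^{-2\gamma}t_1\le\tau\le t_1),\qquad(\nu+\mu)(B(x,t_2))\lesssim t_2^d.\tag{7}$$

For a column, put $\beta=\chi_\lambda(\nu+\mu)$. Covering its support by balls of radius $t_2$ shows that $\beta(\mathbb R^d)\lesssim V$. Hence, for every $a$ and $r$,
$$\sum_Q\|f_Q(a,\cdot)\|_1\lesssim t\,\beta(\mathbb R^d)\lesssim A.\tag{8}$$

By (2), $\int\chi_\lambda^2d\mu\gtrsim V\ge N^{-m\eta}$. On $K$, the function $\chi_\lambda^2$ is a sum of $O(N^{d\eta})$ bumps at scale $N^{-\eta}$ from a bounded family. Lemma 1 gives $|\int\chi_\lambda^2d\sigma|\lesssim N^{(d+2)\eta-1}=o(V)$. Therefore
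$$\int\chi_\lambda^2\,d\nu\gtrsim V.\tag{9}$$

### B Proof of Proposition 1

Let $\hat\psi=\hat\phi\,\mathbf 1_{(0,\infty)}$, so that $\phi=2\operatorname{Re}\psi$ on $\mathbb R$. The function $\psi$ is entire, and $|\psi(z)|\lesssim(1+|\operatorname{Re}z|)^{-2}$ for $\operatorname{Im}z\ge0$. For $z\in\mathbb C^m$, define
$$H(z,b)=\int\psi\Big(\frac{b-v+z\cdot u}t\Big)d\sigma(x),\qquad W(z)=\prod_j(z_j+i)^{-d-1}.$$

Since $u\ge0$ on $K$, the $L^p$-valued holomorphic function $z\mapsto H(z,\cdot)$ is bounded on the product of the closed upper half-planes. For real $a$ we have $H(a,\cdot)=t^{-1}\psi'(\cdot/t)*D_a$. So $\|H(a,\cdot)\|_p\lesssim\|D_a\|_p$, uniformly in $t$.

Let $\mathcal M$ be the composition of the one-dimensional Hardy–Littlewood maximal operators in $a_1,\dots,a_m$, and set
$$G=\Big(\mathcal M\big[(|W(a)|\,\|D_a\|_p)^{1/2}\big]\Big)^2.$$
Since $\mathcal M$ is bounded on $L^2$, (3) gives $\int G\lesssim\mathcal D_p$.

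The function $\|W(z)H(z,\cdot)\|_p^{1/2}$ is bounded, continuous, and subharmonic in each variable. It is therefore at most the iterated Poisson integral of its boundary values. Moving the center of the $j$-th Poisson kernel by $y_j\bar a_j$ multiplies it by at most $2(1+|\bar a_j|)^2$. Also $y_j\le1$. Hence, for $a\in[-1,1]^m$ and $\bar a\in\mathbb R^m$,
$$\|H(a-y\bar a+iy,\cdot)\|_p\lesssim G(a)\prod_j(1+|\bar a_j|)^{d+5}.\tag{10}$$

Take $\vartheta\in C_c^\infty(0,\infty)$ equal to 1 on $[1/2,2]$, and define a Schwartz function $\Phi$ on $\mathbb R^m\times\mathbb R$ by
$$\hat\Phi(\xi,s)=\chi(\xi/s)\,e^{2\pi\sum_j\xi_j}\,\vartheta(s).$$
Then
$$f(a',b)=2\operatorname{Re}\iint\Phi(\bar a,\bar b)\,H(a'-y\bar a+iy,\ b-t\bar b)\,d\bar a\,d\bar b.\tag{11}$$
To check this, write $\psi$ as a Fourier integral in $s$. The integration against $\Phi$ multiplies the integrand by
$$\hat\Phi(su/\lambda,s)\,e^{-2\pi s\sum_ju_j/\lambda_j}=\chi(u/\lambda).$$
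Part (a) follows from (10), (11) and Minkowski's inequality.

For (b), apply the same argument to the scalar function $H(\cdot,b)$. It gives (10) pointwise in $b$, with $G$ replaced by
$$G^0(\cdot,b)=\big(\mathcal M|WH(\cdot,b)|^{1/2}\big)^2,$$
and $\iint G^0\lesssim\mathcal D_1$. By (11), we may take
$$G_t(a,b)=\int(1+|\bar b|)^{-2}\,G^0(a,b-t\bar b)\,d\bar b.\qquad∎$$

### C Proof of Proposition 2

**Choice of scales.** Fix a column and let $\Gamma(\tau)=\beta^{\otimes2}\{|x-x'|\le\tau\}$. The diagonal pairs, (9) and Lemma 2 give
$$N^{-1-m\eta}\le V/N\lesssim\Gamma(\tau)\lesssim\tau^d+N^{-1+\eta}.\tag{12}$$
So the nondecreasing function $\log_2\Gamma$ increases by at most $d\eta\log_2N+O(1)$ on $(0,t_1]$. Consider the condition
$$\big|\log(\Gamma(\tau)/\Gamma(t))\big|\le\delta\,|\log(\tau/t)|\qquad\text{for all dyadic }\tau\le t_1.\tag{13}$$
Apply the weak-type maximal inequality on $\mathbb Z$ to the increments of $\log_2\Gamma$. It shows that (13) fails for at most $C_d(\eta/\delta)\log_2N$ scales. For large $C_*$, this is fewer than half of them. Fix a scale $t$ satisfying (13), and put $E=\Gamma(t)$.

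**Proof of (5).** For $\omega\in C_c^\infty(\mathbb R^m)$ and a real measure $\kappa$,
$$\iint\omega(a)|T_\tau\kappa|^2\,da\,db=\tau\iint k_\omega\Big(\frac{x-x'}\tau\Big)d\kappa(x)\,d\kappa(x'),\tag{14}$$
where $k_\omega(x)=\int\omega(a)(\phi*\phi)(\pi_ax)\,da$. The Fourier transform of $k_\omega$ is $|s|^{-m}\hat\phi(s)^2\omega(-\xi/s)$, which lies in $C_c^\infty$. So $k_\omega$ is a Schwartz function.

Take a nonzero $\omega$ with $0\le\omega\le\mathbf 1_{[-1,1]^m}$. Then $k_\omega(0)>0$, and
$$\big|k_\omega(x)-k_\omega(0)\mathbf 1_{|x|\le1}\big|\lesssim\min(|x|,|x|^{-d-1}).$$
By (13), for $j\in\mathbb Z$ with $2^jt\le t_1$, the pairs whose distance lies between $t$ and $2^jt$ have $\beta^{\otimes2}$-mass at most $(2^{\delta|j|}-1)E$. By (12), the pairs at distance more than $t_1$ contribute $O(N^{-\gamma-1+\eta})=o(E)$ to the integral of $|k_\omega((x-x')/t)|$. Thus
$$\iint k_\omega\Big(\frac{x-x'}t\Big)d\beta\,d\beta=\big(k_\omega(0)+O(\delta)+o(1)\big)E,$$
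where the constant in $O(\delta)$ depends only on $k_\omega$.

Replacing $\beta$ by $\chi_\lambda\sigma=\beta-2\chi_\lambda\mu$ changes the integral by $O(Vt^d)=o(E)$. We fix $\delta$ small enough, and (5) follows from (14).

**Thick slabs.** We turn to (6). Put
$$\beta_Q=\zeta_Q\beta,\quad\sigma_Q=\zeta_Q\chi_\lambda\sigma,\quad V_r=Vr^{-m},\quad S_\tau(a,b)=\beta_Q\{|\pi_a-b|\le\tau\}.$$
We suppress the dependence of $S_\tau$ on $Q$. We claim that, for a constant $C_0$ and all dyadic $t\le\tau\le t_1$,
$$\sum_Q\int_{[-9,9]^m\times\mathbb R}(S_\tau-C_0V_r\tau)_+^2\lesssim\tau(\tau/t)^\delta E.\tag{15}$$

First we show that
$$\sum_Q\int_{[-9,9]^m\times\mathbb R}|T_{\tau'}\sigma_Q|^2\lesssim\tau'(\tau'/t)^\delta E\qquad(t/2\le\tau'\le t_2,\ \tau'\text{ dyadic}).\tag{16}$$
Use (14) with $\omega\ge\mathbf 1_{[-9,9]^m}$, and distinguish two cases.

- Suppose $\tau'\le t_1$. We have $\sum_Q|\sigma_Q|^{\otimes2}\le\beta^{\otimes2}$. Also $\Gamma(s\tau')\lesssim s^d\Gamma(\tau')$ for $s\ge1$, by Cauchy–Schwarz on a grid of cubes of diameter $\tau'$. So the left side of (16) is $O(\tau'\Gamma(\tau'))$, and (13) applies.
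- Suppose $\tau'>t_1$. The function $g(u)=\zeta_Q\chi_\lambda$ is a bump adapted to a box with sides at least $N^{-2\eta}\ge t_2$. Hence $\int|\hat g(\xi)|(1+t_2|\xi|)^{d/2}d\xi\lesssim1$. Minkowski's inequality and Lemma 2 give $\tau'^d\int_{|\xi|\lesssim1/\tau'}|\hat\sigma_Q|^2\lesssim\mathcal D_1$. So the left side of (16) is $O(\tau'r^m\mathcal D_1)=O(\tau'N^{(2m+1)\eta}E)$. This suffices, because $(\tau'/t)^\delta\ge N^{\gamma\delta}$.

Now take a Schwartz function $\Theta\ge\mathbf 1_{[-1,1]}$ with $\hat\Theta$ supported in $[-1,1]$. Since $\mu$ has bounded density,
$$S_\tau(a,b)\le\int\Theta\Big(\frac{b-\pi_ax}\tau\Big)d\sigma_Q(x)+O(V_r\tau).$$
Split the integral into two parts, using the Fourier multiplier $\sum_{\tau'\le t_2}\hat\phi(\tau's)^2$ in the variable $b$ and its complement. The sum is over dyadic $\tau'$.

The low-frequency part has a kernel of size $O((\tau/t_2)(1+|b|/t_2)^{-2})$. By (7), $S_{t_2}\lesssim V_rt_2$ for $a\in[-9,9]^m$. So this part is $O(V_r\tau)$.

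By Plancherel's theorem, the squared $L^2(db)$-norm of the high-frequency part is
$$\lesssim\sum_{\tau/2\le\tau'\le t_2}(\tau/\tau')^2\,\|T_{\tau'}\sigma_Q(a,\cdot)\|_2^2.$$
Inserting (16) and summing the geometric series proves (15).

**From thin slabs to thick slabs.** For a fixed point $x$, let $h_\tau(a)=S_\tau(a,\pi_ax)$ be the mass of the slab centered at $x$.

**Lemma 3.** *There is a constant $C=C(d)$ such that, if $s>1$ and $\beta_Q(B(x,Cs\tau))\le U$, then*
$$\int_{[-2,2]^m}(h_\tau-dU)_+\,da\le\frac1s\int_{[-9,9]^m}(h_{2s\tau}-U)_+\,da.$$

*Proof.* For $a\in[-2,2]^m$, the points $x'$ of the slab with $|u'-u|_\infty\le s\tau$ lie in $B(x,Cs\tau)$. Divide the points with $|u'-u|_\infty>s\tau$ into $m$ classes, so that $|u_j'-u_j|>s\tau$ in class $j$. Let $h_\tau^j$ be the contribution of class $j$. Then
$$(h_\tau-dU)_+\le\sum_j(h_\tau^j-U)_+,\qquad\sum_j(h_{2s\tau}^j-U)_+\le(h_{2s\tau}-U)_+.$$

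Fix $j$ and all coordinates of $a$ except $a_j$. A point $x'$ of class $j$ is counted by $h_\tau^j$ exactly when $a_j$ lies in an interval $I(x')$, whose length is less than $2/s$.

For a bounded measurable $X\subset\mathbb R$, define
$$X^*=\Big\{z:\sup_{\ell>0}\ \ell^{-1}|X\cap[z-\ell,z]|>1/s\Big\}.$$
This operation is monotone, and F. Riesz's rising sun lemma gives $|X^*|=s|X|$. For an interval $I$, the interval $I^*$ has the same left endpoint and $s$ times the length. So $I^*$ lies in the concentric dilate $2sI$.

Let $X=\{a_j\in[-2,2]:h_\tau^j>U\}$. For $I=I(x')$, the set $(X\cap I)^*$ has measure $s|X\cap I|$ and lies in $X^*\cap2sI\cap[-9,9]$. Integrating over $x'$, we obtain
$$\int_{-9}^9(h^j_{2s\tau}-U)_+\ge\int_{X^*\cap[-9,9]}h^j_{2s\tau}-U|X^*|\ge s\int_X(h_\tau^j-U).$$
Integrate in the remaining coordinates and sum over $j$. ∎

**Proof of (6).** Let $2\le s\le N^\eta$ be dyadic, and put $U=8C_0V_rst$. We integrate over $x$ with respect to $\beta_Q$. For each $a$, Fubini's theorem gives
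$$\int(S_t-2dU)_+^2\,db\le\int S_t\,(S_t-2dU)_+\,db\le2t\int(h_{2t}-2dU)_+\,d\beta_Q(x),$$
$$8st\int(h_{4st}-2U)_+\,d\beta_Q(x)\le\int S_{4st}\,(S_{8st}-2U)_+\,db\le\int(S_{8st}-U)_+^2\,db.$$
Since $V_r\ge N^{-2m\eta}$, (7) shows that Lemma 3 applies at every $x$, with $\tau=2t$ and threshold $2U$. Combine it with these two inequalities and with (15) at $\tau=8st$. This gives
$$\sum_Q\int_{[-2,2]^m\times\mathbb R}(S_t-2dU)_+^2\lesssim s^{\delta-1}tE\le s^{-1/2}tE.$$

The decay of $\phi$ gives $|f_Q(a,b)|\le C_1\sum_{k\in\mathbb Z}c_kS_t(a,b+kt)$, with fixed $c_k\ge0$ summing to 1. By Jensen's inequality, the last display also holds with the integrand $(|f_Q|-2dC_1U)_+^2$.

For $\rho\ge\rho_0$, choose $s\asymp\rho$ with $4dC_1U\le\rho Ar^{-m}$. On the set in (6) we then have $|f_Q|\le2(|f_Q|-2dC_1U)$, and (6) follows. ∎

### D The Lower Bound in Theorem 1

Let $1<p\le2$ and fix a good piece. By (5) and the case $r=1$ of (6), there is a constant $\rho_1$ such that $\tilde f=f\,\mathbf 1[|f|\le\rho_1A]$ satisfies
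$$\int_{[-1,1]^m\times\mathbb R}|\tilde f|^2\gtrsim tE.\tag{17}$$

**Local orthogonality.** Partition $[-1,1]^m$ into dyadic boxes $R$ with sides $y_j$, called *cells*. For dyadic $r\le N^\eta$, call the dyadic boxes $B\subset[-1,1]^m$ with sides $ry_j$ the *$r$-blocks*. Rescale a fixed Schwartz function to obtain $\varphi_B(a)$, with $|\varphi_B|\ge1$ on $B$ and with spectrum in $\{|\xi_j|\le1/(ry_j)\}$.

As a function of $(a,b)$, the function $f_Q$ has spectrum in
$$\{(su,s):u\in\operatorname{supp}(\zeta_Q\chi_\lambda),\ 1/2\le t|s|\le2\}.$$
Multiplication by $\varphi_B$ changes the ratios $\xi_j/s$ by $O(\lambda_j/r)$. So the spectra of the functions $\varphi_Bf_Q$ have bounded overlap, and
$$\int_{B\times\mathbb R}|f|^2\lesssim\sum_Q\iint|\varphi_Bf_Q|^2.\tag{18}$$

By (8), the parts where $|f_Q|\le\rho Ar^{-m}$ contribute $O(\rho A^2r^{-m}|B|)=O(\rho A^2|R|)$. For the other parts, we use $\sum_B|\varphi_B|^2\lesssim1$ and (6). The slopes outside $[-2,2]^m$ contribute $O(N^{-10})$ in total, because $ry_j\le N^{-1/(2d)}$ and $\varphi_B$ decays rapidly. Hence there are numbers $Z(B)\ge0$ with
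$$\int_{B\times\mathbb R}|f|^2\le C\rho A^2|R|+Z(B),\qquad\sum_BZ(B)\lesssim\rho^{-1/2}tE.\tag{19}$$

**Removing clusters of slopes.** Define a function $q$, constant on each cell $R$, by
$$q=\frac c{A^2|R|}\int_{R\times\mathbb R}|\tilde f|^2.$$
By (8), we can choose the constant $c>0$ so that $q\le1$.

For each dyadic $r_0\le r\le N^\eta$, take $\rho=r^{1/2}$ in (19). Set $q$ to zero on every $r$-block for which the left side of (19) exceeds $2C\rho A^2|R|$. On such a block the left side is at most $2Z(B)$. So $\int q$ decreases by $O(r_0^{-1/4}tE/A^2)$ in total.

Fix $r_0$ to be a large constant. The modified function has three properties.

1. $A\int q\gtrsim tE/A=E/V\gtrsim1/N$, by (17).
2. $q\le1$ and $q\lesssim(G/A)^p$, by Proposition 1(a) and the inequality $|\tilde f|^2\le(\rho_1A)^{2-p}|f|^p$.
3. For every dyadic $1\le r\le N^\eta$, the values of $q$ on the cells of an $r$-block sum to $O(r^{1/2})$.

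By property 3, $q$ has mean $O(r^{-1/2})$ on each dyadic segment of length $ry_j$ in the $j$-th coordinate direction.

**Adding the pieces.** Fix $A$, and index by $i$ the good pieces with this value of $A$. Since $A=t^d/\prod_jy_j$, they have distinct vectors $k(i)=(\log_2y_j)_j\in\mathbb Z^m$. Let $\Delta_{ii'}=|k(i)-k(i')|_\infty$, which is $O(\log N)$.

Consider a coordinate in which $\Delta_{ii'}$ is attained. In that direction, the function with the longer cells is constant on dyadic segments that span $2^{\Delta_{ii'}}$ cells of the other. Therefore
$$\int q_iq_{i'}\lesssim\big(2^{-\Delta_{ii'}/2}+N^{-\eta/2}\big)\int(q_i+q_{i'}).\tag{20}$$

Choose $\theta>0$ with $p_1=p(1-m\theta)>1$, and let $L\ge1$. Consider a point where $q_*=\max_iq_i$ is positive, with the maximum attained at $i_*$. At most $(3Lq_*^{-\theta})^m$ indices satisfy $\Delta_{ii_*}\le Lq_*^{-\theta}$. All the others satisfy $q_*(\Delta_{ii_*}/L)^{1/\theta}\ge1$. Hence, pointwise,
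$$\sum_iq_i\le(3L)^mq_*^{1-m\theta}+L^{-1/\theta}\sum_{i\ne i'}\Delta_{ii'}^{1/\theta}\,q_iq_{i'}.$$
By (20), the last term has integral $O(L^{-1/\theta})\sum_i\int q_i$. Taking $L$ to be a large constant, we absorb it into the left side. Properties 1 and 2 then give
$$\frac{\#\{\text{good pieces with this }A\}}N\lesssim\int A\min\{1,(G/A)^{p_1}\}.$$

Since $p_1>1$, the sum of the integrands over all dyadic $A$ is $O(G)$. There are $\gtrsim(\log N)^d$ good pieces, so
$$\frac{(\log N)^d}N\lesssim\int G\lesssim\mathcal D_p.\qquad∎$$

### E Proof of Theorem 2

Now $p=1$ and $m\ge2$. By Proposition 2, some scale $t$ is good for at least half of the columns. We use only the good pieces of this scale, and (17) holds for each of them. Put $n=\lceil\log_2N\rceil$, and fix a dyadic $r\asymp n^{48m}$.

Cells now partition $[-1,1]^m\times\mathbb R$ and have sides $(y_1,\dots,y_m,t)$. Blocks have sides $r$ times as long. The proof of (18) still applies when $\varphi_B$ also localizes $b$. Indeed, this changes $s$ by at most $1/(rt)$, and so changes $\xi_j/s$ by a further $O(\lambda_j/r)$.

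The parts where $|f_Q|\le\rho Ar^{-m}$ now contribute $O(r^m(\rho Ar^{-m})^2|B|)$. Since $|B|=r^d|R|$, we obtain
$$\int_B|f|^2\le C\rho^2rA^2|R|+Z(B),\qquad\sum_BZ(B)\lesssim\rho^{-1/2}tE.$$

On each cell let $q=(\rho_1A)^{-2}|R|^{-1}\int_R|\tilde f|^2$. Take $\rho=r^{1/4}$ and discard blocks as in Appendix D. Then
$$A\int q\gtrsim1/N,\qquad q\le1,\qquad q\lesssim(G_t/A)^2,$$
the last by Proposition 1(b). Moreover, the values of $q$ in any block have sum $\Sigma\lesssim r^{3/2}$.

For $j\le m$, a *$j$-row* is a set of $r$ cells of a block that differ only in the coordinate $a_j$. Call a row *dense* if its values sum to more than $r^{7/8}$. A block has at most $m\Sigma r^{-7/8}$ dense rows. Two distinct rows share at most one cell, so only $O(\Sigma^2r^{-7/4})=O(\Sigma r^{-1/4})$ cells of the block lie in two dense rows. Discarding these cells loses a negligible fraction of $\int q$.

Label each remaining cell with the direction of its dense row, or with 1 if it has none. For each piece, keep one label that carries at least $1/m$ of the integral, and set $q=0$ on the other cells. Then keep only the pieces with the most common label $\ell$. There remain $\gtrsim n^m$ pieces. Each satisfies $A\int q\gtrsim1/N$, and $q$ has mean at most $r^{-1/8}$ on every $j$-row with $j\ne\ell$.

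Fix $A$ and use the notation of Appendix D. Since $t$ is also fixed, the coordinates of $k(i)-k(i')$ sum to zero. Call $i,i'$ *far* if $\Delta_{ii'}\ge m\log_2r$. For a far pair, at least two coordinates differ by $\log_2r$ or more, and one of them is not the $\ell$-th. Averaging along that coordinate gives
$$\int q_iq_{i'}\le r^{-1/8}\int(q_i+q_{i'}).$$

There are at most $n^m$ indices, and only $O((\log r)^{m-1})$ of them are not far from a given one. Distinguishing the cases $q_*\le n^{-4m}$ and $q_*>n^{-4m}$, we get
$$\sum_iq_i\le C(\log r)^{m-1}q_*^{3/4}+n^{4m}\sum_{i,i'\text{ far}}q_iq_{i'}.$$
The last term has integral at most $2n^{5m}r^{-1/8}\sum_i\int q_i$, so it can be absorbed. Multiply by $A$ and sum over dyadic $A$, using $q_*^{3/4}\lesssim\min\{1,(G_t/A)^{3/2}\}$. This gives
$$\frac{n^m}N\lesssim(\log n)^{m-1}\int G_t\lesssim(\log n)^{m-1}\mathcal D_1.\qquad∎$$

### F The Upper Bound in Theorem 1

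It suffices to treat $p=\infty$. Let $M=(N/|K|)^{1/d}$ and $\Lambda=M^{-1}O\mathbb Z^d$, where $O$ is a uniformly random rotation. Fix $w$ and put $K_b=K\cap\{w\cdot x\le b\}$.

Let $K_b^\pm$ be obtained by moving each defining half-space outward or inward by $1/N$. Then $|K_b^+\setminus K_b^-|\lesssim1/N$. The faces of $K_b^\pm$ are parallel to subspaces from a family that is independent of $b$ and has $O(1)$ members. We claim that
$$|\widehat{\mathbf 1_{K_b^\pm}}(\xi)|\lesssim\Psi_w(\xi):=\sum_{L_1\subset\dots\subset L_d}\ \prod_{k=1}^d(1+|\xi_{L_k}|)^{-1}.$$
Here the sum is over the complete flags in that family, and $\xi_L$ is the orthogonal projection of $\xi$ onto $L$.

To prove the claim, let $I_F=\int_Fe^{-2\pi i\xi\cdot x}$ for a face $F$ parallel to $L$, and use induction on $\dim F$. If $|\xi_L|\le1$, use $|I_F|\lesssim1$; all factors belonging to subspaces of $L$ are then at least $1/2$. Otherwise the divergence theorem gives $|I_F|\lesssim|\xi_L|^{-1}\sum_{F'}|I_{F'}|$, where $F'$ runs over the facets of $F$. All constants are uniform in $w$ and $b$.

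In orthonormal coordinates adapted to a flag, $|\xi_{L_k}|\ge|\xi_k|$. The product $\prod_{k<d}(1+|\xi_k|)^{-1}$ is nonincreasing along rays, so its mean over a sphere is at most its mean over the enclosed ball. Hence the mean of $\Psi_w$ over the sphere $|\xi|=s\ge2$ is $O(s^{-d}\log^{d-1}s)$.

Convolve $\mathbf 1_{K_b^\pm}$ with a smooth probability density supported in $B(0,1/N)$, obtained by rescaling a fixed one. The two convolutions bound $\mathbf 1_{K_b}$ from above and below. Poisson summation gives
$$\mathbb E\sup_b\big|\#(\Lambda\cap K_b)-M^d|K_b|\big|\lesssim1+\sum_{k\in\mathbb Z^d\setminus\{0\}}\frac{\log^{d-1}(M|k|)}{|k|^d\,(1+M|k|/N)}\lesssim(\log N)^d.$$

Integrate in $w$, and choose a rotation for which the integrated bound holds. Since $K_b=K$ for large $b$, the set $\Lambda\cap K$ has $N+O((\log N)^d)$ points. Adding or removing $O((\log N)^d)$ points produces an $N$-point set $P\subset K$ with $\mathcal D_\infty(P)\lesssim(\log N)^d/N$. ∎
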